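# Exact Limits of Causal Graph Learning via Distributional Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen et al. (2026) propose to recognize the parents of a variable as the conditioning set under which its distribution does not respond to a change of the prior on the source variables. Their theorem makes two structural assumptions, and a four-node example shows that it fails even when both hold. We replace it with an exact theorem for every directed acyclic graph and every set of shifted variables. Each unshifted variable has a *core*, the smallest invariant subset of its parents. Invariance tests orient every edge whose endpoints have different cores. They recover the corresponding ancestor relations without a skeleton, Markov blankets, or independence tests among the variables. We prove matching converses, and show that deciding what invariance says about the remaining edges is coNP-hard. In sparse Erdős–Rényi graphs of growing average degree, the earlier assumptions hold at a vanishing fraction of the variables, while our parent formula fails at a bounded expected number of them.

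## 1 Introduction

A causal mechanism does not change when the distribution of its inputs changes. This principle suggests a way to learn a causal directed acyclic graph (DAG): compare several environments and look for conditional distributions that they share (Peters et al., 2016). Nguyen et al. (2026) obtain such environments from one observational dataset by resampling it under different priors on the sources $B$. Their method is called GLIDE.

Its foundation is their Theorem 1. Let $\mathrm{Pa}[X]$, $\mathrm{Ch}[X]$ and $\mathrm{Sp}[X]$ be the parents, children and spouses of a non-source variable $X$. Assume

$$\mathrm{Pa}[X]\cap \mathrm{Sp}[X]=\emptyset \qquad\text{and}\qquad \mathrm{Sp}[X]\cap B=\emptyset. \tag{1}$$

The theorem asserts that a candidate $Z\subseteq \mathrm{Pa}[X]\cup\mathrm{Ch}[X]$ makes $P(X\mid Z)$ invariant if and only if $Z=\mathrm{Pa}[X]$. The "only if" direction is false (Observation 1), and (1) excludes most variables of a typical graph (Theorem 5). We therefore ask what these tests identify in an arbitrary DAG. Our contributions are as follows.

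**1.** We describe exactly which candidates are accepted. We also give a formula that returns $\mathrm{Pa}[X]$ if and only if no child of $X$ has the same core as $X$. The first half of (1) already implies this condition (Section 4.1). Two priors suffice, and for variables with at least two source ancestors the true sources need not be known (Section 4.2).

**2.** We give rules that need no candidate sets, with matching converses. They determine exactly which parents the ancestry of a variable guarantees to be identifiable by invariance. They also determine exactly when all ancestor relations are identifiable in every ancestral subgraph (Section 4.3). The corresponding question for one fixed graph is coNP-hard (Section 4.4).

**3.** In an Erdős–Rényi DAG with $d$ nodes and edge probability $p\le 1/(240\ln d)$, we show that (1) holds at $O(1/p)$ variables in expectation. Our formula is correct at all but $O(1)$ non-source variables (Section 5).

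## 2 Related Works

Three lines of work bear on our results.

First, single-target methods study the invariant sets of one response. Invariant causal prediction (ICP) intersects them and obtains a subset of the parents (Peters et al., 2016). Invariant ancestry search (IAS) unites the minimal ones and obtains a subset of the ancestors (Mogensen et al., 2022). Gu et al. (2024) characterize a maximum invariant set, which can contain children. Patel (2026) identifies the parents by assuming that every set that omits a parent or contains a descendant is rejected. Under source shifts this fails as soon as the target has a non-source parent, because $B$ itself is invariant.

Second, whole-graph methods combine invariance with conditional independence tests among the variables, and the resulting equivalence classes are known (Yang et al., 2018; Jaber et al., 2020). The closest work to ours is Ghassami et al. (2017). In linear models, they start from the essential graph and orient further edges by testing subsets of neighbors. Our two orientation rules are nonparametric relatives of theirs. What we add is the exact criterion for success, the removal of the essential graph and skeleton, and the converses.

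Third, we use ideas from the study of separation in graphs. As a graphical object, the core is a minimal nearest separator (van der Zander et al., 2015; Cohen and Parmentier, 2019). Our hardness gadget is inspired by the proof that recognizing moral graphs is NP-complete (Verma and Pearl, 1993). Gu et al. (2025) prove a different hardness result, about the existence of an invariant set for given distributions.

**Remaining Gap.** To our knowledge, no earlier work gives necessary and sufficient graphical conditions for invariance tests alone, run on all targets, to identify parents or ancestors.

## 3 Problem Formulation and Background

Let $G$ be a DAG on a set $V$ of $d$ variables, with source set $B$, and let $P$ factorize according to $G$. Write $\mathrm{Ne}[X]=\mathrm{Pa}[X]\cup\mathrm{Ch}[X]$. The spouses of $X$ are the other parents of its children. The ancestor set $\mathrm{An}[X]$ includes $X$, and a set is *ancestral* if it contains the ancestors of its members. An edge $Y\to X$ is *irreducible* if it is the only directed path from $Y$ to $X$.

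Fix a set $I\subseteq V$ of *shifted* variables. Form $G^+$ by adding a node $E$ with an edge to each member of $I$. Nguyen et al. take $I=B$. A general $I$ covers environments that alter arbitrary mechanisms.

**Definition 1 (Invariance Pattern).** A set $Z\subseteq V\setminus\{X\}$ is *invariant for $X$* if it d-separates $X$ from $E$ in $G^+$. The *pattern* of $G$ is the list of all such pairs $(X,Z)$. The *closure* of $Z$ is

$$\mathrm{cl}(Z)=Z\cup\{Y\in V\setminus Z: Z \text{ is invariant for } Y\}.$$

Members of $I$ have no invariant set, while $\mathrm{Pa}[X]$ is invariant for every $X\notin I$. Hence the pattern determines $I$.

Given environments $P_1,\dots,P_m$, let $\mathbb V(X\mid Z)$ be the variance of $P_i(X\mid Z)$ over $i$, summed over the values of $X$ and $Z$. The environments are *faithful* if $\mathbb V(X\mid Z)=0$ holds exactly when $Z$ is invariant for $X$. Theorem 2 derives this property for resampled data.

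**Definition 2 (Core and Twins).** For $X\notin I$, the *core* $C[X]$ is the invariant subset of $\mathrm{Pa}[X]$ that is contained in all others. It exists by Lemma 2. For $X\in I$, set $C[X]=\{E\}$. An edge is a *twin edge* if its endpoints have the same core.

**Definition 3 (Certification).** A statement is *certified in $G$* if it holds in every DAG on $V$ with the same pattern. A statement about $X$ and one of its ancestors is *stably certified* if it is certified in every DAG in which $\mathrm{An}[X]$ is an ancestral set with the same edges and shifted variables as in $G$.

Certification is identifiability by any method that uses only the outcomes of invariance tests. Stable certification asks that this not depend on which non-ancestors of $X$ happen to be present.

**Core Idea.** The tests at $X$ may be unable to separate a child from a redundant parent. The tests at the other end of the edge settle the question, unless both ends have the same core.

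## 4 Exact Invariance of $P(\text{Effect}\mid\text{Cause})$

We begin with the reason why tests at a single target cannot suffice.

**Observation 1.** Consider two graphs with the single source $b$ and $I=\{b\}$:

$$G_1:\ b\to X\to Y\to W,\ \ b\to W;\qquad\qquad G_2:\ b\to W\to Y\to X,\ \ b\to X.$$

In both, $X$ has no spouse, so (1) holds. In both, $\mathrm{Ne}[X]=\{b,Y\}$, and the invariant sets for $X$ are those containing $b$. The graphs also have the same skeleton and the same Markov blankets. Yet $\mathrm{Pa}[X]$ is $\{b\}$ in $G_1$ and $\{b,Y\}$ in $G_2$.

**Remark 1.** In $G_1$, the wrong set $\{b,Y\}$ has zero variance for every choice of priors. It is also the only maximal-clique candidate that GLIDE constructs for $X$. So restricting to those candidates does not repair the earlier theorem.

### 4.1 An Overview

For $X\notin I$, call $Z\subseteq\mathrm{Ne}[X]$ *accepted* if $\mathbb V(X\mid Z)=0$. Let $L[X]$ and $U[X]$ be the intersection and the union of the accepted sets. For $X\in I$, put $L[X]=\emptyset$. All proofs are in Appendix A.

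**Theorem 1 (Exact Effect-Cause Invariance).** Let $G$ be any DAG, let $I$ be any set of shifted variables, and let the environments be faithful.

**(a)** For $X\notin I$ and $Z\subseteq \mathrm{Ne}[X]$,

$$\mathbb V(X\mid Z)=0\iff C[X]\subseteq Z\subseteq \mathrm{cl}(C[X]).$$

**(b)** For $X\notin I$,

$$\{Y\in U[X]: X\notin L[Y]\}=\mathrm{Pa}[X]\cup\{Y\in\mathrm{Ch}[X]: C[Y]=C[X]\}. \tag{2}$$

Thus the left side equals $\mathrm{Pa}[X]$ if and only if no twin edge leaves $X$. If $B\subseteq I$, the condition $\mathrm{Pa}[X]\cap\mathrm{Sp}[X]=\emptyset$ is sufficient.

**(c)** For every edge $Y\to X$, the statement $Y\in\mathrm{Pa}[X]$ is stably certified if and only if $Y\in C[X]$.

**(d)** For every non-twin edge $Y\to X$, the statement $Y\in\mathrm{An}[X]$ is stably certified. For every irreducible twin edge $Y\to X$, it is not certified in the subgraph induced by $\mathrm{An}[X]$.

The negative statements in (c) and (d) remain true if competing graphs must have the same sources.

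**A. Relation to the Earlier Test.** By (a), the equivalence claimed by Nguyen et al. holds at $X$ exactly when $C[X]=\mathrm{Pa}[X]$ and no child lies in $\mathrm{cl}(C[X])$. Formula (2) needs neither property. In Observation 1, $L[Y]$ is $\{X\}$ in $G_1$ and $\{W\}$ in $G_2$, so (2) is correct in both graphs.

**B. Number of Tests.** Given a skeleton of maximum degree $\Delta$, formula (2) uses at most $d2^\Delta$ tests for all variables together. It needs faithfulness only for those tests.

**C. Identifiability.** The output of ICP is contained in $C[X]$, and the inclusion can be strict. On $b\to Y\to X$ with $I=\{b\}$, ICP returns $\emptyset$ and the core is $\{Y\}$. By (c), no larger set of parents can be guaranteed from the ancestry of $X$.

Part (d) also finds ancestors that IAS misses. Take shifted sources $a,b$ and edges $a\to Y\to X$, $a\to X$, $b\to X$. The only minimal invariant set for $X$ is $\{a,b\}$. Nevertheless $C[Y]=\{a\}\ne C[X]$, so $Y\in\mathrm{An}[X]$ is certified.

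### 4.2 Choosing Source Priors

For an ancestral set $I$, resampling produces $P_i(V)=P_i(I)\,P(V\setminus I\mid I)$. Merely distinct priors need not give faithful environments, since they may differ only on irrelevant sources. One generic change is enough. Let $\Phi(X)$ consist of $X$ and the variables marginally dependent on it.

**Theorem 2.** Let $P$ be strictly positive, with each variable taking finitely many values, at least two.

**(a)** Let $I$ be nonempty and ancestral. Suppose that every independence $X\perp_P (I\setminus Z)\mid Z$ with $X\notin I$ is a d-separation in $G$. Take $P_1(I)=P(I)$. Then for Lebesgue-almost every $P_2(I)$, the pair $P_1,P_2$ is faithful. It stays faithful if further positive priors are added.

**(b)** Suppose that every marginal independence between two variables is a d-separation. Let $I^*$ consist of the variables $X$ for which $\Phi(X)$ is inclusion-minimal. Then $I^*$ is the set of variables with exactly one source ancestor. It is ancestral and contains $B$.

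Both independence hypotheses follow from the faithfulness that Nguyen et al. assume. Part (b) is an elementary fact about marginal independence; compare Textor et al. (2015) and Lemma 2 of Nguyen et al. Its use here is that we can shift all of $I^*$ instead of guessing the sources. Formula (2) then recovers $\mathrm{Pa}[X]$ whenever $X$ has at least two source ancestors and $\mathrm{Pa}[X]\cap\mathrm{Sp}[X]=\emptyset$.

### 4.3 Learning without Plausible Parent Sets

The pattern can supply its own candidates. For $X\notin I$, define

$$\Pi[X]=\Big(\bigcap_{Z\text{ invariant for }X}\mathrm{cl}(Z)\Big)\setminus\{X\}.$$

For distinct $X$ and $Y$, write $Y\Rightarrow X$ if at least one of the following holds.

- **(R1)** $X\notin I$, and every subset of $\Pi[X]$ that is invariant for $X$ contains $Y$.
- **(R2)** $Y\notin I$, and there is no $Z\subseteq\Pi[Y]$ such that $Z\cup\{X\}$ is invariant for $Y$.

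Both rules depend only on the pattern.

**Theorem 3.**

**(a)** For $X\notin I$, we have $\mathrm{Pa}[X]\subseteq\Pi[X]$, and $C[X]$ is the smallest subset of $\Pi[X]$ that is invariant for $X$.

**(b)** If $Y\Rightarrow X$, then $Y$ is a proper ancestor of $X$.

**(c)** An edge $Y\to X$ satisfies $Y\Rightarrow X$ if and only if it is not a twin edge.

**Corollary 1.** The following are equivalent.

1. No irreducible edge is a twin edge.
2. The transitive closure of $\Rightarrow$ is the proper ancestor relation of $G$.
3. For every ancestral set $A$, every ancestor relation of $G[A]$ is certified in $G[A]$.
4. $G$ is the only acyclic orientation of its skeleton that assigns to every $X\notin I$ a parent set that is invariant for $X$ in $G$.

Suppose these conditions hold, $P$ is positive, and each mechanism depends on each of its parents. Conditioning $X$ on its proper ancestors gives $P(X\mid\mathrm{Pa}[X])$. So a proper ancestor $Y$ is a parent exactly when $X\not\perp_P Y\mid \mathrm{An}[X]\setminus\{X,Y\}$. The pattern and at most $\binom d2$ further tests therefore recover the whole DAG, with no sparsity assumption.

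Reading the pattern can take exponentially many tests, and this is unavoidable even for one core. Take a complete DAG ordered as $b$, then a nonempty set $A$, then $X$, then the rest. Delete $b\to X$ and let $I=\{b\}$. Every test that conditions on $b$ is accepted, and the only other invariant pair is $(X,A)$. A deterministic method thus needs at least $2^{d-2}-2$ invariance tests in the worst case to find $C[X]=A$.

### 4.4 Deciding Twin Edges

In a particular graph, non-ancestors of $X$ can certify a twin edge into $X$. Unless $\mathrm P=\mathrm{NP}$, no efficiently checkable criterion describes when this happens. This is why Theorem 1 is phrased in terms of stable certification.

**Theorem 4.** Given a DAG with two sources, $I=B$, and a twin edge $Y\to X$, it is coNP-hard to decide whether $Y\in\mathrm{Pa}[X]$ is certified. The same holds for $Y\in\mathrm{An}[X]$. Both problems remain coNP-hard if competing graphs must have the same sources and Markov blankets.

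## 5 Evaluation on Random Graphs

Nguyen et al. use Erdős–Rényi graphs as their main synthetic benchmark. We compare the two sets of hypotheses in this model analytically.

**Theorem 5.** On $\{1,\dots,d\}$ with $d\ge2$, include each edge $i\to j$ with $i<j$ independently with probability $p$, where $0<p\le 1/(240\ln d)$. Let $I=B$. Then, with absolute implied constants:

**(a)** the expected number of twin edges is $O(1)$;

**(b)** the expected number of variables satisfying (1) is $O(1/p)$.

When $pd\to\infty$, assumption (1) therefore covers $o(d)$ variables. In expectation, formula (2) is exact at all but $O(1)$ non-source variables, and $\Rightarrow$ contains all but $O(1)$ edges. We have not optimized the constants.

## 6 Conclusion

Cores determine which candidates the invariance test accepts, which parents it stably certifies, and which irreducible edges it stably certifies as ancestor relations.

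**Limitations.** Our results concern population distributions without hidden confounders. Resampled environments are functions of $P$, so they contain no information beyond $P$ and the knowledge of $I$. The results show how much of the graph can be read from invariance statements alone, with faithfulness required only for those statements. We give no finite-sample guarantees.

## A PROOFS

### A.1 Auxiliary Results

A walk may repeat nodes and edges. It is *$Z$-open* if every interior occurrence of a collider is in $Z$ and every interior occurrence of a non-collider is outside $Z$. The *moral graph* of a DAG joins two nodes if they are adjacent or have a common child. We use two standard criteria, for distinct nodes $u,v\notin Z$.

- **(W)** $Z$ d-separates $u$ and $v$ if and only if no $Z$-open walk joins them (Shachter, 1998; Koster, 2002).
- **(M)** $Z$ d-separates $u$ and $v$ if and only if it separates them in the moral graph of the subgraph induced by the ancestors of $Z\cup\{u,v\}$ (Lauritzen et al., 1990).

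Unless stated otherwise, walks are in $G^+$ and start at $E$.

**Lemma 1.** If $Z\subseteq Z'\subseteq\mathrm{cl}(Z)$, then the $Z$-open walks and the $Z'$-open walks coincide.

*Proof.* Every prefix of a $Z$-open walk is $Z$-open. By (W), such a walk never visits $\mathrm{cl}(Z)\setminus Z$, so it is $Z'$-open. If a $Z'$-open walk visited $Z'\setminus Z$, its prefix up to the first such visit would be $Z$-open, which is impossible. So it avoids $Z'\setminus Z$ and is $Z$-open. ∎

For $X\notin I$, let $H$ be the moral graph of $G^+[\mathrm{An}[X]\cup\{E\}]$. The neighbors of $X$ in $H$ are its parents. Define:

- $K$, the component of $E$ in $H-\mathrm{Pa}[X]$;
- $S$, the set of parents of $X$ with an $H$-neighbor in $K$;
- $D=\mathrm{An}[X]\setminus(K\cup S)$.

Then $X\in D$, and no edge of $H$ joins $K$ to $D$.

**Lemma 2.**

(i) $\mathrm{cl}(S)\cap\mathrm{An}[X]=S\cup D$.

(ii) Every invariant set for $X$ that is disjoint from $K$ contains $S$.

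(iii) The core exists, and $C[X]=S$.

*Proof.* (i) The set $S$ separates $D$ from $E$ in $H$, and hence in every subgraph of $H$. So $D\subseteq\mathrm{cl}(S)$ by (M).

A directed path from a node of $K\setminus\{E\}$ to $X$ must meet $S$, so all these nodes are ancestors of $S$. If two nodes of $K$ have a common child in $\mathrm{An}[X]$, that child lies in $K\cup S$. Thus $K$ is still connected in the moral graph on the ancestors of $S\cup\{E\}$. By (M), $K$ is disjoint from $\mathrm{cl}(S)$.

(ii) Suppose $Z\cap K=\emptyset$ and $s\in S\setminus Z$. Then $H$ has a path from $E$ through $K$ to $s$ and then to $X$ that avoids $Z$. The moral graph in (M) contains $H$, so $Z$ is not invariant for $X$.

(iii) By (i), $S$ is invariant for $X$. Subsets of $\mathrm{Pa}[X]$ avoid $K$, so (ii) applies to them. ∎

In particular, $C[X]$ depends only on the edges and shifted variables in $\mathrm{An}[X]$.

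**Lemma 3.** Let $X\notin I$ and $C=C[X]$.

(i) If $Z$ is invariant for $X$, then $\mathrm{Pa}[X]\subseteq\mathrm{cl}(Z)$.

(ii) A set $Z\subseteq(\mathrm{cl}(C)\cup\mathrm{Ch}[X])\setminus\{X\}$ is invariant for $X$ if and only if $C\subseteq Z\subseteq\mathrm{cl}(C)$.

*Proof.* (i) A $Z$-open walk to a parent $Y\notin Z$ would extend along $Y\to X$ to a $Z$-open walk to $X$.

(ii) Sufficiency follows from Lemma 1. For necessity, let $Z$ be invariant. It avoids $K$, by Lemma 2(i) and because children of $X$ are not ancestors of $X$. So $C\subseteq Z$ by Lemma 2(ii).

Suppose $Z\not\subseteq\mathrm{cl}(C)$. Then some $C$-open walk visits $Z\setminus C$. Stop it at the first such node $Y$. The stopped walk is both $C$-open and $Z$-open. Moreover $Y\notin\mathrm{cl}(C)$, so $Y$ is a child of $X$.

The last edge of this walk points into $Y$. Otherwise, tracing the walk backwards from $Y$ follows a directed path, which must stop at a collider because $E$ has no parents. That collider is in $C\subseteq\mathrm{Pa}[X]$, giving a directed cycle through $X$ and $Y$.

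We may therefore append $Y\leftarrow X$. The new collider $Y$ is in $Z$, so we obtain a $Z$-open walk to $X$. This contradicts invariance. ∎

**Lemma 4.** An edge $Y\to X$ is a non-twin edge if and only if at least one of the following holds:

$$(\alpha)\quad X\notin I\text{ and }Y\in C[X];\qquad\qquad(\beta)\quad Y\notin I\text{ and }X\notin\mathrm{cl}(C[Y]).$$

*Proof.* If both ends are in $I$, the edge is a twin edge and neither condition holds.

If exactly one end is in $I$, the edge is non-twin. When that end is $Y$, Lemma 3(i) gives $Y\in\mathrm{cl}(C[X])$. Since $Y$ has no invariant set, $(\alpha)$ holds. When that end is $X$, it has no invariant set and is not a parent of $Y$, so $(\beta)$ holds.

Now let $X,Y\notin I$. If $C[X]=C[Y]$, both conditions fail, because $Y\notin C[Y]$ and $X\in\mathrm{cl}(C[X])$.

Conversely, suppose both fail. By Lemma 3(i) and $Y\notin C[X]$, the set $C[X]$ is invariant for $Y$. Since $X\in\mathrm{cl}(C[Y])\setminus C[Y]$, the set $C[Y]$ is invariant for $X$. Lemma 3(i) at $Y$ gives $C[Y]\subseteq\mathrm{cl}(C[X])$. Lemma 3(ii) at $X$ then gives $C[X]\subseteq C[Y]$. The last two steps with $X$ and $Y$ exchanged give the reverse inclusion. ∎

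The next lemma drives both converses.

**Lemma 5.** Suppose $V=\mathrm{An}[X]$, the edge $Y\to X$ is a twin edge, and $X$ is the only child of $Y$. Form $G'$ by deleting $Y\to X$ and making every parent of $Y$ a parent of $X$. Then $G$ and $G'$ have the same pattern.

*Proof.* Let $C$ be the common core and $A=(V\cup\{E\})\setminus\{X,Y\}$. The two augmented graphs agree on $A$. In both, $X$ and $Y$ have no children in $A$, and every member of $C$ is a parent of both.

Fix $Z\subseteq V$. Call $Z$ *live* if some $Z$-open walk $\omega$ inside $A$ ends in $C\setminus Z$. If $C=\{E\}$, the trivial walk makes every $Z$ live.

*Case 1: $Z$ is not live.* Then $X,Y\notin I$. We show that no open walk in either graph visits $\{X,Y\}$, so the open walks coincide.

Suppose one does. Just before its first visit, it is at a node $v\in A\setminus Z$ that is a parent of $X$ or $Y$ in $G$. Lemma 3(i) gives $v\in\mathrm{cl}(C)$, so $v\in C\cup D$ by Lemma 2(i). Delete the colliders from the prefix ending at $v$. The remaining nodes avoid $Z$, and consecutive ones are equal or adjacent in $H$. They lead from $K$ to $C\cup D$, so one of them lies in $C$. This makes $Z$ live, a contradiction.

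*Case 2: $Z$ is live.* In both graphs, $X$ and $Y$ are reached by extending $\omega$. Consider an open walk in one graph that ends in $A$ and visits $\{X,Y\}$. Its last exit from this set is a step from some $T\in\{X,Y\}$ to a parent $v\in A$. If $v=E$, discard the earlier part. Otherwise it suffices to find, in the other graph, an open walk whose last step goes from a child of $v$ to $v$. The rest of the original walk can then be appended.

- Suppose the walk is in $G$. If $T\in Z$, use $\omega\to T\leftarrow v$. If $T\notin Z$, then $T$ is a non-collider and was entered from a child. So $T=Y$ and the preceding node is the sink $X$, which must be a collider in $Z$. Use $\omega\to X\leftarrow v$.
- Suppose the walk is in $G'$. There $T$ is a sink, so $T\in Z$. If $v\to T$ is an edge of $G$, use $\omega\to T\leftarrow v$. Otherwise $T=X$ and $v\in\mathrm{Pa}[Y]$. Use $\omega\to Y\leftarrow v$ if $Y\in Z$, and $\omega\to X\leftarrow Y\leftarrow v$ if $Y\notin Z$.

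So the same nodes are reached in both graphs, and (W) completes the proof. ∎

### A.2 Proof of Theorem 1

**(a)** Since $\mathrm{Pa}[X]\subseteq\mathrm{cl}(C[X])$, this is a special case of Lemma 3(ii).

**(b)** By (a), $L[X]=C[X]$ and $U[X]=\mathrm{Ne}[X]\cap\mathrm{cl}(C[X])$ for all $X\notin I$. Every parent $Y$ lies in $U[X]$, and $X\notin L[Y]$ because $L[Y]\subseteq\mathrm{Pa}[Y]$. A child $Y$ is excluded from the left side of (2) exactly when $(\alpha)$ or $(\beta)$ holds for the edge $X\to Y$. Lemma 4 now gives (2).

If $B\subseteq I$, there is a directed path from $E$ to $X$, so $C[X]\neq\emptyset$. A twin child has every member of $C[X]$ as a parent. Its existence would give $\emptyset\ne C[X]\subseteq\mathrm{Pa}[X]\cap\mathrm{Sp}[X]$.

**(c)** We use Theorem 3, whose proof relies only on Section A.1. Cores are determined by the pattern and depend only on the ancestry. So if $Y\in C[X]$, then $Y\in\mathrm{Pa}[X]$ is stably certified.

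Now let $Y\in\mathrm{Pa}[X]\setminus C$, where $C=C[X]$. Form $\widetilde G$ from $G[\mathrm{An}[X]]$ by adding a sink $X'$ with the same parents as $X$, shifted exactly when $X$ is. Form $\widehat G$ from $\widetilde G$ by replacing the parent set of $X$ with $(C\setminus\{E\})\cup\{X'\}$.

We claim that $X'\to X$ is a twin edge of $\widehat G$. This is clear if $X\in I$. Otherwise $X'$ has core $C$, since its ancestry is a copy of the original ancestry of $X$. A $C$-open walk could first reach $X$ only from $X'$, which no such walk reaches. So the core $C'$ of $X$ in $\widehat G$ is contained in $C$. By Lemma 3(i), $C'$ is invariant for $X'$, so it contains $C$. This proves the claim.

Applying Lemma 5 to $\widehat G$ produces $\widetilde G$. The two graphs have the same pattern and the same sources, but $Y$ is not a parent of $X$ in $\widehat G$. Hence the statement is not certified in $\widetilde G$.

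**(d)** A non-twin edge remains non-twin in every graph with the same ancestry of $X$. By Theorem 3(c), $Y\Rightarrow X$ holds there. This relation depends only on the pattern, so Theorem 3(b) certifies $Y\in\mathrm{An}[X]$.

If $Y\to X$ is an irreducible twin edge, then $X$ is the only child of $Y$ in $G[\mathrm{An}[X]]$. Lemma 5 gives a graph with the same pattern in which $Y$ is a sink. It has the same sources unless $\mathrm{Pa}[X]=\{Y\}$ and $\mathrm{Pa}[Y]=\emptyset$. For $I=B$, this exception cannot occur, since it would give $C[Y]=\{E\}\ne C[X]$. The final sentence of Theorem 1, which refers to the known-source setting $I=B$, follows. ∎

### A.3 Proof of Theorem 2

**(a)** For values $x,z$ of $X,Z$,

$$P_i(x\mid z)-P(x\mid z)=\frac1{P_i(z)}\sum_t P_i(t)\,P(z\mid t)\,\big[P(x\mid z,t)-P(x\mid z)\big],$$

where $t$ ranges over the values of $I$ compatible with $z$. By positivity, all brackets vanish, for all $x$ and $z$, exactly when $X\notin I$ and $X\perp_P(I\setminus Z)\mid Z$. In that case the variance is zero for all priors.

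Otherwise one of the sums is a nonzero linear form in the prior. It vanishes only on a null subset of the simplex. There are finitely many pairs $(X,Z)$, so almost every $P_2(I)$ avoids all these null sets.

By the Markov property and the hypothesis, it remains to show, for $X\notin I$, that $Z$ d-separates $X$ from $I\setminus Z$ exactly when it d-separates $X$ from $E$. Take an open walk to $X$ from either one, and let $v$ be its last node in $I$. Since $I$ is ancestral, the walk leaves $v$ along an outgoing edge, so $v\notin Z$. The remaining segment is an open walk in $G$ from $I\setminus Z$. Prefixing it with $E\to v$ gives an open walk from $E$.

**(b)** Put $\sigma(X)=\mathrm{An}[X]\cap B$, which is nonempty. Two variables are marginally d-connected exactly when their sets $\sigma$ intersect. Thus $\Phi(X)\cap B=\sigma(X)$, and $\Phi(X)\subseteq\Phi(Y)$ holds if and only if $\sigma(X)\subseteq\sigma(Y)$. Every singleton $\{b\}\subseteq B$ occurs as $\sigma(b)$. So $\Phi(X)$ is minimal exactly when $|\sigma(X)|=1$. This property holds for sources and passes to ancestors. ∎

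### A.4 Proof of Theorem 3 and Corollary 1

**(a)** Lemma 3(i) gives $\mathrm{Pa}[X]\subseteq\Pi[X]$. Since $C[X]$ is invariant, $\Pi[X]\subseteq\mathrm{cl}(C[X])$. By Lemma 3(ii), a subset of $\Pi[X]$ is invariant exactly when it contains $C[X]$.

**(b)** By (a), (R1) says that $Y\in C[X]\subseteq\mathrm{Pa}[X]$. For (R2), suppose $Y\notin I$ is not an ancestor of $X$. The local Markov property makes $\mathrm{Pa}[Y]\cup\{X\}$ invariant for $Y$. Since $\mathrm{Pa}[Y]\subseteq\Pi[Y]$, (R2) fails.

**(c)** For an edge $Y\to X$, (R1) is condition $(\alpha)$. If $Y\notin I$, apply Lemma 3(ii) at $Y$. Some $Z\cup\{X\}$ with $Z\subseteq\Pi[Y]$ is invariant exactly when $X\in\mathrm{cl}(C[Y])$, in which case $Z=C[Y]$ works. So (R2) is condition $(\beta)$, and Lemma 4 applies. ∎

*Proof of Corollary 1.* The proper ancestor relation is the transitive closure of the irreducible edges. So Theorem 3 shows that 1 implies 2. If 2 holds, every irreducible edge satisfies $Y\Rightarrow X$, since a longer $\Rightarrow$-chain would give a longer directed path. Theorem 3(c) then gives 1. The equivalence of 1 and 3 follows from Theorem 1(d).

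For 4, we first show that an orientation assigns invariant parent sets exactly when it agrees with $G$ on all non-twin edges. Let $Y\to X$ be non-twin. Under $(\alpha)$, every invariant subset of $\mathrm{Ne}[X]$ contains $Y$. Under $(\beta)$, no invariant subset of $\mathrm{Ne}[Y]$ contains $X$. Either way the direction is forced.

Conversely, suppose only twin edges are reversed. Then each $X\notin I$ keeps $C[X]$ among its parents, by Lemma 4. Each new parent has core $C[X]$ and so lies in $\mathrm{cl}(C[X])$. The new parent set is invariant by Lemma 3(ii).

If 1 holds, all irreducible edges are forced, and acyclicity forces the others. If 1 fails, reversing one irreducible twin edge gives a second acyclic orientation with invariant parent sets. ∎

### A.5 Proof of Theorem 4

We first build graphs whose pattern reveals exactly the moral graph of a chosen part. Let $F$ be a DAG on a set $T$. Form $G(F)$ by adding nodes $Q,R,W$ and a set $T'=\{u':u\in T\}$, with edges

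$$Q\to u\to u'\to W\quad(u\in T),\qquad R\to W.$$

The sources are $Q$ and $R$, and we take $I=\{Q,R\}$.

**Lemma 6.**

(i) If $F$ and $F'$ have the same moral graph, then $G(F)$ and $G(F')$ have the same moral graph and the same pattern.

(ii) If $G'$ has the pattern of $G(F)$, then $G'[T]$ has the same moral graph as $F$.

*Proof.* (i) The moral graphs of $G(F)$ and $G(F)^+$ depend on $F$ only through its moral graph. Every variable is an ancestor of $W$, so (M) settles all tests $(X,Z)$ with $W\in Z\cup\{X\}$.

In the other tests, no open walk passes through $W$. The variables $Q$ and $R$ are always reached. If $Q\in Z$, nothing in $T\cup T'$ is reached. If $Q\notin Z$, every $u\in T$ is reached, and $u'$ is reached exactly when $u\notin Z$. None of this depends on $F$.

(ii) In $G(F)$ we have $C[u]=\{Q\}$, $C[u']=\{u\}$ and $C[W]=T'\cup\{R\}$. By Theorem 3(a), $G'$ has the same cores, so it contains all the displayed edges. Also,

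$$\mathrm{cl}(\{u\})=\{u,u'\},\qquad \mathrm{cl}(\{Q\})=\{Q\}\cup T\cup T'.$$

By Lemma 3(i), the only parent of $u'$ in $G'$ is $u$, and the parents of $v\in T$ lie in $\{Q\}\cup T\cup T'$. Three kinds of invariant set in $G(F)$ restrict $G'$ further.

- For $v\ne u$, the set $\{u,v\}$ is invariant for $u'$. This excludes $u'\to v$, which would open $E\to Q\to v\leftarrow u'$. Acyclicity excludes $u'\to u$.
- The set $V\setminus\{R,u\}$ is invariant for $u$, by (M). This excludes $u\to W$, which would open $E\to R\to W\leftarrow u$.
- The set $\{Q,R\}$ is invariant for every other variable. So no other variable is a parent of $Q$ or $R$.

Thus, in both augmented graphs, the moral neighbors of $v\in T$ are $Q$, $v'$, and its neighbors in the moral graph of the subgraph on $T$.

For distinct $u,v\in T$, take $Z=V\setminus\{R,u',u,v\}$. Since $W\in Z$, (M) uses the whole moral graph, which contains the path $E-R-u'-u$. So in either graph, $Z$ is invariant for $v$ exactly when $u$ and $v$ are non-adjacent in the moral graph of the subgraph on $T$. ∎

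**The reduction.** Three-colorability of planar graphs is NP-complete (Garey et al., 1976). A four-coloring of a planar graph can be found in polynomial time (Robertson et al., 1996). Given a planar graph $\Gamma$, build an undirected graph $M$ as follows.

1. For each vertex $v$ of $\Gamma$, add an edge $a_v-b_v$. Let $A$ be the set of all these nodes.
2. For distinct non-adjacent $u,v$ in $\Gamma$, join both of $a_u,b_u$ to both of $a_v,b_v$.
3. Add nodes $x_1,\dots,x_4$, each joined to all of $A$.
4. For each edge $e$ added in step 2 or 3, add a node $h_e$ joined to the two ends of $e$.
5. Add a node $z$ and, for each $a\in A$, a path $z-a^*-a$ through a new node $a^*$. These paths form a tree.
6. Add a node $t$ joined only to $x_4$.

A proper coloring with colors $1,\dots,4$ gives a DAG with moral graph $M$. Direct $z\to a^*\to a$. Give $x_i$ the parents $a_v,b_v$ for all $v$ of color $i$. Make $h_e$ a child of both ends of $e$, and direct $x_4\to t$. There are no other edges. The edges of step 1 arise from the common children $x_i$, and those of steps 2 and 3 from the $h_e$. Properness of the coloring ensures that no edge outside $M$ arises.

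Let $F$ be this DAG for a computed four-coloring. The instance is $G(F)$ with the edge $x_4\to t$. This is a twin edge, since both ends have core $\{Q\}$.

*Suppose $\Gamma$ is three-colorable.* Use a coloring without color 4, and direct $t\to x_4$ instead. The resulting DAG $F'$ still has moral graph $M$. By Lemma 6(i), $G(F')$ has the same pattern, sources and Markov blankets as $G(F)$. In it, $x_4$ is not an ancestor of $t$. So neither statement is certified.

*Suppose $\Gamma$ is not three-colorable.* We show that every DAG $F'$ with moral graph $M$ contains $x_4\to t$. By Lemma 6(ii), both statements are then certified.

An edge of $M$ that lies in no triangle must be an edge of $F'$, and its head can have no other parent. This applies to $x_4-t$ and to the tree of step 5. Each node therefore has at most one incoming tree edge, so the tree is directed away from a single root.

If $F'$ had an edge $a\to\tilde a$ inside $A$, then $\tilde a$ would have no tree parent. It would be the root, and hence an ancestor of $a$, giving a cycle. So $F'$ has no edges inside $A$.

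Each pair $a_v,b_v$ must then have a common child outside $A$. Its only common neighbors outside $A$ are the $x_i$. Color $v$ with the index of such a child. If distinct $u,v$ receive the same color, then $a_u-a_v$ is an edge of $M$, so $u,v$ are non-adjacent in $\Gamma$. The coloring is proper and must therefore use color 4. Thus $x_4$ has a parent in $A$, which excludes $t\to x_4$. ∎

### A.6 Proof of Theorem 5

Put $r=\lfloor 1/(4p)\rfloor$, $\kappa=1-e^{-1/32}$ and $c=1/80$. Since $p\le1/8$, we have $1/(8p)\le r\le1/(4p)$. Note also that $c<7\kappa/16$ and $d^3e^{-c/p}\le1$.

**(a)** Let $j\to k$ be a twin edge. Since $k$ is not a source, the common core is a nonempty set of common parents. Hence $s\to j$ and $s\to k$ for some $s<j$. The core also meets every directed path from a source to $k$. So the following event $\mathcal F$ occurs: no directed path with at least one edge leads from a source to $k$ while avoiding $\mathrm{Pa}[j]\cup\{s,j\}$.

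For fixed $s<j<k$, the event $\mathcal F$ is independent of the three edges among $s,j,k$. There are $n=k-3$ other nodes before $k$. Let $A$ consist of the first $\min(r,n)$ of them. Call $i\in A$ *good* if it is a source and not a parent of $j$. These events involve disjoint sets of edges. Since $i\le r+2$, each has probability at least $1-(r+2)p\ge1/2$.

Suppose $n\le2r$. Then $|A|\ge n/2$, and on $\mathcal F$ no good node is a parent of $k$. So

$$\Pr(\mathcal F)\le(1-p/2)^{n/2}\le e^{-pn/4}.$$

Suppose $n>2r$. By Hoeffding's inequality, there are at least $r/4$ good nodes except with probability $e^{-r/8}\le e^{-c/p}$. Condition on such a set of good nodes. Each of the remaining $n-r\ge n/2$ nodes:

- has a good parent with probability at least $1-e^{-pr/4}\ge\kappa$;
- is not a parent of $j$ with probability at least $7/8$;
- is a parent of $k$ with probability $p$.

All these events are independent, and a node with all three properties rules out $\mathcal F$.

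In both cases $\Pr(\mathcal F)\le e^{-c/p}+e^{-cpn}$. Summing over $s<j<k$, the expected number of twin edges is at most

$$d^3e^{-c/p}+p^3\sum_{n\ge0}\binom{n+2}{2}e^{-cpn}\le 1+\frac{p^3}{(1-e^{-cp})^3}\le 1+\Big(\frac2c\Big)^3.$$

**(b)** If $r\ge d$, the claim is immediate. Otherwise, as above, at least $r/4$ of the first $r$ nodes are sources except with probability $e^{-c/p}$. Condition on such a set of sources, and fix $k>r$. Each of the $d-k$ later nodes is, independently, a child of both $k$ and one of these sources with probability at least $\kappa p$. Any such node violates $\mathrm{Sp}[k]\cap B=\emptyset$. The expected number of variables satisfying (1) is therefore at most

$$r+de^{-c/p}+\sum_{n\ge0}e^{-\kappa pn}=O(1/p).\qquad∎$$
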